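# On the Maximal Value of Return Predictability in the Multi-Period Portfolio Choice Problem for an Exponential Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a given degree of one-period return predictability can be worth to an investor with an exponential utility who trades for $T$ periods. The returns of $k$ assets and the predictors follow a stationary Gaussian vector autoregression with known parameters, and positions are unrestricted. Predictability is measured by the mutual information $J$ between the next return and the past, so that $J=-\frac12\log(1-R^2)$ for one asset. Its value is the gain in certainty equivalent over the best deterministic positions, at unit risk aversion. We prove that the largest possible value is $JT^2/2+O(T)$, and for one asset we find it up to a bounded term. If the predictors are arbitrarily many lagged returns, the largest value is asymptotic to $\frac43k\sqrt{2J}\,T^{3/2}$. If the correlation between return shocks and news about the conditional mean is at most $\rho<1$, the largest value is linear in $T$, and we give the exact slope. For serially independent returns, selecting a predictor by its $R^2$ guarantees the fraction $2/(T+1)$ of the best candidate's value, and asymptotically no more.

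## 1 Introduction

A regression of the next return on the variables known today usually explains a few percent of its variance. Kandel and Stambaugh (1996) and Campbell and Thompson (2008) showed that even such a small $R^2$ matters to a one-period investor. For normal returns and the utility
$$U(W)=-e^{-\alpha W},\qquad \alpha>0, \tag{1}$$
the one-period value of a Gaussian signal is its mutual information with the return, divided by $\alpha$ (cf. Grossman and Stiglitz (1980)). For the logarithmic utility, mutual information bounds the gain per period (Barron and Cover (1988)). One might therefore expect $T$ periods of predictability to be worth about $T$ times as much as one.

Bodnar, Parolya and Schmid (2012) studied the multi-period problem for (1) when returns and predictors follow a VAR(1) process. They suggest choosing the predictors most correlated with the returns, note that further lags can be absorbed into the state vector, and report large gains over the strategy that treats returns as independent. This raises two questions. How far can these gains be increased by the choice of predictors and lags? Is correlation the right criterion for that choice?

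Later work computed the gain for given processes. Deák and Rásonyi (2015) obtained growth of order $T\log T$ for an autoregressive price. Dolinsky and Zuk (2023, 2026) solved general Gaussian problems through matrix decompositions, and Dolinsky (2026a) found a linear rate for fractional Gaussian noise. In continuous time, an Ornstein–Uhlenbeck price gives quadratic growth (Guasoni, Nagy and Rásonyi (2021)), which any information delay reduces to linear growth (Dolinsky (2026b)). We know of no earlier sharp multi-period bound for (1) in terms of the one-period $R^2$.

Here we fix the one-period predictability $J$ and maximize its value over stationary Gaussian models. The results for $k$ assets and $T\to\infty$ are as follows.

| Class of models | Largest value |
|---|---|
| Arbitrary predictors | $\frac12JT^2+O(T)$ |
| Arbitrary predictors, $k=1$ | $\frac12JT(T+1)+T\log R+O(1)$ |
| Any number of lagged returns | $(\frac43+o(1))\,k\sqrt{2J}\,T^{3/2}$ |
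| Shock correlation at most $\rho<1$, in the sense of (17) | $\frac{kT}2\log\big(1+\frac{e^{2J/k}-1}{1-\rho^2}\big)+O(1)$ |

Each line combines a bound for all models in the class with a matching example. One of the examples also shows that the weights in Theorem 1 of Bodnar et al. (2012) are in general not optimal when a predictor is not traded. We therefore do not rely on that theorem.

Section 2 contains the results and proofs. Theorem 1 gives the value for a given model. Theorems 2, 3 and 4 treat arbitrary predictors, lagged returns and bounded shock correlation. Section 3 gives numerical values, and Section 4 summarizes.

## 2 Value of Return Predictability for an Exponential Utility

Let $X_t$ be the vector of $k$ risky returns and $z_t$ a vector of $p$ predictors. We assume that $Y_t=(X_t',z_t')'$ is the stationary solution of
$$Y_t=\nu+\Phi Y_{t-1}+\tilde\varepsilon_t,\qquad \tilde\varepsilon_t\ \text{i.i.d.}\ \mathcal N(0,\tilde\Sigma), \tag{2}$$
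where $\Phi$ has spectral radius less than one. Put $L=[I_k\ \ 0]$ and $\varepsilon_t=L\tilde\varepsilon_t$. The matrix $\Sigma=\operatorname{Var}(\varepsilon_t)$ is assumed positive definite. We allow $\tilde\Sigma$ to be singular, as it is when lagged returns are included in $z_t$.

Let $\mathcal F_t=\sigma(Y_s:s\le t)$, $E_t=E(\cdot\mid\mathcal F_t)$ and $\Gamma=\operatorname{Var}(X_t)$. Writing $|\cdot|$ for the determinant of a matrix, we define the *predictability* of the model by
$$J=\tfrac12\log\big(|\Gamma|/|\Sigma|\big), \qquad\text{and put}\quad R=(1-e^{-2J})^{1/2}.$$
For $k=1$, $R^2$ is the population coefficient of determination.

Let $r_{f,t}>-1$ be the deterministic riskless return and $\breve X_t=X_t-r_{f,t}\mathbf 1$. We describe a strategy with weights $w_t$ and wealth $W_t$ by its scaled positions $\theta_{t-1}=\alpha W_{t-1}w_{t-1}\prod_{i=t+1}^T(1+r_{f,i})$. Then
$$\alpha W_T=\alpha W_0\prod_{t=1}^T(1+r_{f,t})+G_T,\qquad G_T=\sum_{t=1}^T\theta_{t-1}'\breve X_t .$$
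Every adapted sequence $\theta$ is allowed. The *value of predictability* is
$$\Delta_T=\log\ \min_{\theta\text{ deterministic}}Ee^{-G_T}\;-\;\log\ \min_{\theta\text{ adapted}}Ee^{-G_T}, \tag{3}$$
where the expectations also average over the initial state. Thus $\Delta_T/\alpha$ is the largest fee, payable at time $T$, that the investor would accept for being allowed to react to the data. For serially independent returns, the benchmark in (3) is the i.i.d. strategy of Bodnar et al. (2012).

Let $\Gamma_n$ be the covariance matrix of $(X_1',\dots,X_n')'$ and $C_n$ its conditional covariance matrix given $\mathcal F_0$. Successive conditioning gives
$$|\Sigma|^n\le|C_n|\le|\Gamma_n|\le|\Gamma|^n. \tag{4}$$
Let $S_n$ be the upper left $k\times k$ block of $C_n^{-1}$. Equivalently,
$$S_n^{-1}=\operatorname{Var}(X_1\mid\mathcal F_0,X_2,\dots,X_n)\le\Sigma. \tag{5}$$

Our first theorem is a tool. Its strategy is an instance of the risk-sensitive certainty equivalence principle of Whittle (1981). For one asset and no side information, its value formula is that of Dolinsky and Zuk (2023, Corollary 1.3). We give a short direct proof.

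**Theorem 1.** *The unique optimal position $\theta^*_{t-1}$ consists of the first $k$ entries of $C_{T-t+1}^{-1}E_{t-1}(\breve X_t',\dots,\breve X_T')'$. Moreover,*
$$\Delta_T=\frac12\log|\Gamma_T|+\frac12\sum_{n=1}^T\log|S_n|. \tag{6}$$

*Proof.* Let $g_t$ be the Gaussian conditional density of $(\breve X_{t+1},\dots,\breve X_T)$ given $\mathcal F_t$, with $g_T=1$. For $\theta\in\mathbb R^k$,
$$E_{t-1}\big[e^{-\theta'\breve X_t}g_t(u)\big]=\int e^{-\theta'x}g_{t-1}(x,u)\,dx .$$
Indeed, the two sides are continuous in $u$, and by the tower property they are densities of the same measure.

Put $S=S_{T-t+1}$. Then $g_{t-1}(x,0)=g_{t-1}(0)\exp(x'\theta^*_{t-1}-\frac12x'Sx)$. Taking $u=0$ and integrating gives
$$E_{t-1}\big[e^{-\theta'\breve X_t}g_t(0)\big]=(2\pi)^{k/2}|S|^{-1/2}g_{t-1}(0)\exp\Big(\tfrac12(\theta-\theta^*_{t-1})'S^{-1}(\theta-\theta^*_{t-1})\Big).$$
We apply this identity for $t=T,\dots,1$. All integrands are positive, so no integrability condition is needed. Every adapted strategy therefore satisfies
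$$Ee^{-G_T}\ge(2\pi)^{kT/2}\,Eg_0(0)\prod_{n=1}^T|S_n|^{-1/2},$$
with equality exactly when $\theta=\theta^*$ almost surely.

Let $\breve\mu$ be the mean of the stacked excess returns. The number $Eg_0(0)$ is their unconditional density at zero, namely $(2\pi)^{-kT/2}|\Gamma_T|^{-1/2}\exp(-\frac12\breve\mu'\Gamma_T^{-1}\breve\mu)$. The minimum of $Ee^{-G_T}$ over deterministic positions is $\exp(-\frac12\breve\mu'\Gamma_T^{-1}\breve\mu)$. This proves (6). ∎

The proof uses only joint normality and $\Sigma>0$, so it also applies to Gaussian processes that are not of the form (2). Both $J$ and $\Delta_T$ are invariant under invertible affine transformations of $X_t$. We may thus normalize either $\Sigma=I$ or $\Gamma=I$.

For $p=0$ and $\Sigma=I$ we have $|\Gamma_T|=|\Gamma|$, $S_1=I$, and $|S_n|=|I+\Phi'\Phi|=|I+\Phi\Phi'|\le|\Gamma|$ for $n\ge2$. Hence $\Delta_T\le JT$, as the one-period result suggests. The next example shows that a single predictor changes this. It uses the known fact that predictable returns can be serially uncorrelated (see Campbell (1991)).

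**Corollary 1.** *Let $J>0$, $\rho\in[0,1]$, $s=e^{2J}-1$ and $\varphi=\rho/\sqrt{s+\rho^2}$. Consider*
$$X_t=\mu+z_{t-1}+\varepsilon_t,\qquad z_t=\varphi z_{t-1}+\eta_t, \tag{7}$$
*where $\operatorname{Var}\varepsilon_t=1$, $\operatorname{Var}\eta_t=s(1-\varphi^2)$ and $\operatorname{Corr}(\varepsilon_t,\eta_t)=-\rho$. Then the returns are i.i.d., the predictability is $J$, and*
$$\Delta_T=\frac12\sum_{n=1}^T\log\Big(1+\frac s{d_n}\Big),\qquad d_n=1-\rho^2+\rho^2\varphi^{2n-2}. \tag{8}$$
*If $\mu=0$ and $r_{f,t}\equiv0$, then $\theta^*_t=z_t/d_{T-t}$.*

*Proof.* We have $\operatorname{Var}z_t=s$ and $\operatorname{Cov}(\varepsilon_t,\eta_t)=-\varphi s$, so $\operatorname{Cov}(z_t,X_t)=0$. Hence all autocovariances of $X$ at nonzero lags vanish, and $\Gamma_n=(1+s)I$.

With $v=(1,\varphi,\dots,\varphi^{n-1})'$, the conditional mean of $(X_1,\dots,X_n)'$ is $\mu\mathbf 1+z_0v$. Thus $C_n=(1+s)I-svv'$. Since $1+s-sv'v=d_n$,
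$$C_nv=d_nv,\qquad C_n^{-1}=\frac{I+svv'/d_n}{1+s}.$$
Now apply Theorem 1. ∎

For $\mu=0$, $r_{f,t}\equiv0$ and $0<\rho<1$, formulas (11) and (12) in the arXiv version of Bodnar et al. (2012) prescribe at the dates $t\le T-2$ the position
$$L\tilde\Sigma^{-1}E_tY_{t+1}=\Big(1+\frac{\rho^2}s\Big)\frac{z_t}{1-\rho^2}.$$
This is larger than the optimal position by a factor exceeding $1+\rho^2/s$. The discrepancy arises because their condition (19) imposes $k+p$ equations on $k$ weights. The case $p=0$ is not affected by this problem.

We now maximize over the predictors. For fixed $k$ and $J>0$, let $\overline\Delta_T(J)$ be the supremum of $\Delta_T$ over all models (2) with any $p$ and with predictability at most $J$.

**Theorem 2.** *(a) For all $k$ and $T$,*
$$\frac{JT(T+1)}2+T\log R<\overline\Delta_T(J)\le\frac{JT(T+1)}2 .$$
*For each $T$, the left side is exceeded by a model with i.i.d. returns, one predictor and positive definite $\tilde\Sigma$.*

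*(b) For $k=1$,*
$$\overline\Delta_T(J)=\frac{JT(T+1)}2+T\log R+O(1),$$
*where the bound on the remainder depends only on $J$.*

*Proof.* (a) By (4) and (5),
$$|S_n|=\frac{|\operatorname{Var}(X_2,\dots,X_n\mid\mathcal F_0)|}{|C_n|}\le\frac{|\Gamma|^{n-1}}{|\Sigma|^n}.$$
Thus $|\Gamma||S_n|\le e^{2Jn}$. The upper bound follows because (4) and (6) give
$$\Delta_T\le\frac12\sum_{n=1}^T\log\big(|\Gamma||S_n|\big). \tag{9}$$

For $\rho=1$, formula (8) becomes
$$\Delta_T=\frac12\sum_{n=1}^T\log\big(1+R^2e^{2Jn}\big)>\frac{JT(T+1)}2+T\log R .$$
By continuity, the inequality persists for some $\rho<1$ depending on $T$, and then $\tilde\Sigma>0$. For $k>1$ we add independent assets with i.i.d. returns.

(b) Let $\Sigma=1$, $h_j=\operatorname{Cov}(X_{t+j},\varepsilon_t)$ and $H(\omega)=\sum_{j\ge0}h_j\omega^j$. By Bessel's inequality, $H$ belongs to
$$\mathcal H=\{H\text{ analytic in the unit disc}:\ H(0)=1,\ \|H\|\le e^J\},$$
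where $\|H\|^2=\sum|h_j|^2$ is the squared Hardy norm. Write $1/H=\sum c_j\omega^j$ near zero.

Projection on $\varepsilon_1,\dots,\varepsilon_n$ gives $C_n\ge H_nH_n'$, where $H_n$ is the lower triangular Toeplitz matrix with first column $(h_0,\dots,h_{n-1})'$. The first column of $H_n^{-1}$ is $(c_0,\dots,c_{n-1})'$, so $S_n\le\sum_{j<n}|c_j|^2$. In view of (9), it suffices to bound from above, uniformly in $T$ and $H\in\mathcal H$, the sum
$$\sum_{n=1}^T Q_n(H),\qquad Q_n(H)=\frac12\log\sum_{j<n}|c_j|^2-(n-1)J-\log R. \tag{10}$$
The set $\mathcal H$ is compact under locally uniform convergence. It is therefore enough to find such a bound in a neighbourhood of each $H^\circ\in\mathcal H$. Below, $K$ denotes constants that are uniform on this neighbourhood.

If $H\in\mathcal H$ has a zero $\zeta$ in the disc, write
$$H(\omega)=\frac{1-\omega/\zeta}{1-\bar\zeta\omega}\,G(\omega),\qquad G(0)=1 .$$
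The first factor has modulus $1/|\zeta|$ on the unit circle. Hence
$$\|G-1\|^2=\|G\|^2-1\le|\zeta|^2e^{2J}-1. \tag{11}$$
In particular $|\zeta|\ge e^{-J}$, and equality forces $G=1$.

Suppose first that $H^\circ$ has no zero of modulus $e^{-J}$. Then there is $b\in(e^{-J},1)$ such that $|1/H|\le K$ on $|\omega|\le b$ for all $H$ near $H^\circ$. Cauchy's estimate gives $|c_j|\le Kb^{-j}$. Hence $Q_n\le K-n\log(be^J)$, and (10) is bounded above.

Otherwise $H^\circ$ has exactly one zero in the disc, which is simple and has modulus $e^{-J}$. Fix $e^{-J}<b_1<b<1$ with $b_1$ close to $e^{-J}$. By Rouché's theorem, every $H$ near $H^\circ$ has exactly one zero $\zeta$ in $|\omega|\le b$, and $|\zeta|<b_1$. Also $|1/H|\le K$ on $|\omega|=b$. The residue theorem yields
$$c_j=\frac{1-|\zeta|^2}{G(\zeta)}\,\zeta^{-j}+O(b^{-j}).$$
Put $\tau=J+\log|\zeta|\ge0$. By (11) and the Cauchy–Schwarz inequality, $|G(\zeta)-1|\le K\sqrt\tau$. For $b_1$ close enough to $e^{-J}$ this gives $1/|G(\zeta)|\le1+K\sqrt\tau$. Since $1-|\zeta|^2\le R^2$, the triangle inequality in $\ell^2$ shows that
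$$\Big(\sum_{j<n}|c_j|^2\Big)^{1/2}\le R\,e^{(n-1)(J-\tau)}\big(1+K\sqrt\tau+K(b_1/b)^n\big).$$
Consequently (10) is at most $-\tau T(T-1)/2+KT\sqrt\tau+K$. For $T\ge2$ this is at most $K^2+K$, whatever the value of $\tau$. ∎

The upper bound in (a) does not need stationarity. With time-varying covariance matrices and predictability $J_t$ at date $t$, the same argument gives $\Delta_T\le\sum_{t=1}^T tJ_t$.

The model (7) with $\rho=1$ has a singular $\tilde\Sigma$ and attains (b) for all horizons at once. Its predictor satisfies $z_t=R^2\sum_{j\ge1}\varphi^{j-1}(X_{t+j}-\mu)$. This is the form that the present value identity of Campbell and Shiller (1988) takes for the dividend yield when dividend growth is constant.

**Corollary 2.** *Let the returns be serially independent. Suppose that one of finitely many predictor vectors must be selected, each of which forms a model (2) with the returns. The candidate with the largest predictability secures at least the fraction $2/(T+1)$ of the largest $\Delta_T$. In the worst case the fraction is $(2+o(1))/T$.*

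*Proof.* Here $|\Gamma_T|=|\Gamma|^T$. Hence (5), (6) and Theorem 2 give $JT\le\Delta_T\le JT(T+1)/2$ for each candidate, which proves the first claim.

For the second, take (7) once with $\rho=0$ and predictability $J(1+1/T)$, and once with $\rho=1$ and predictability $J$. After rescaling, the two models have the same return process. The first is selected and has value $J(T+1)$. The second has value $(1+o(1))JT^2/2$. ∎

Next we consider an investor who observes only returns. Let $X_t$ be a stationary Gaussian VAR($q$) process, written in the form (2) with $z_t=(X_{t-1}',\dots,X_{t-q+1}')'$. Let $\overline\Delta_{T,q}(J)$ be the supremum of $\Delta_T$ over these models with predictability at most $J$. Define
$$\psi(x)=\begin{cases}2\sqrt{x(1-x)},&0\le x\le\frac12,\\ 1,&x\ge\frac12,\end{cases}\qquad\Psi(x)=\int_0^x\psi(u)\,du .$$

**Theorem 3.** *For all $k$, $q$, $T$ and $J>0$,*
$$\overline\Delta_{T,q}(J)\le k\sqrt{2J}\,q^{3/2}\,\Psi(T/q)+kT\big(J+\tfrac12\big).$$
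*For fixed $k$ and $J$, as $\min(T,q)\to\infty$,*
$$\overline\Delta_{T,q}(J)=(1+o(1))\,k\sqrt{2J}\,q^{3/2}\,\Psi(T/q).$$
*The right side is asymptotic to $kT\sqrt{2Jq}$ if $q/T\to0$, and to $\frac43k\sqrt{2J}\,T^{3/2}$ if $q/T\to\infty$.*

*Proof.* We may assume $EX_t=0$. Let $F(\omega)=\sum_{j=0}^qF_j\omega^j$ be such that $\sum_jF_jX_{t-j}$ is standard normal and independent of $\mathcal F_{t-1}$. Put $F_j=0$ for $j>q$. The conditional density of $X_1,\dots,X_n$ is proportional to $\exp(-\frac12\sum_{t=1}^n\|\sum_jF_jX_{t-j}\|^2)$. Therefore
$$S_n=\sum_{j<n}F_j'F_j. \tag{12}$$

We use two elementary facts. First, with $\Lambda(y)=\sqrt{1+y^2}-y$,
$$\psi(x)=\inf_{y\ge0}\big(\Lambda(y)+2xy\big). \tag{13}$$
Second, for $u,\beta\ge0$ the matrix
$$M(u,\beta)=\begin{pmatrix}e^u&\beta\\ \beta&e^{-u}\end{pmatrix}$$
has spectral norm $\lambda(u,\beta)=\cosh u+\sqrt{\sinh^2u+\beta^2}\le\exp\sqrt{u^2+\beta^2}$. The inequality holds because $\cosh x$ and $\sinh^2x-x^2$ increase on $[0,\infty)$.

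*Upper bound.* Normalize $\Gamma=I$. We use the normalized Levinson recursion (Morf, Vieira and Kailath (1978)). Let $A_l$ and $B_l$ be the lag polynomials of the standardized forward and backward prediction errors of order $l$, and let $P_l$ be the partial autocorrelation matrices. Then $A_0=B_0=I$ and
$$A_l=(I-P_lP_l')^{-1/2}(A_{l-1}-\omega P_lB_{l-1}),\qquad B_l=(I-P_l'P_l)^{-1/2}(\omega B_{l-1}-P_l'A_{l-1}).$$
We may take $F=A_q$, and $|\Sigma|=\prod_{l\le q}|I-P_lP_l'|$. With $\beta_l=\|P_l\|$ it follows that $\prod(1-\beta_l^2)\ge e^{-2J}$, and hence $\sum\beta_l^2\le2J$.

On the circle $|\omega|=e^{-2u}$, the recursion gives the componentwise inequality
$$\begin{pmatrix}\|A_l\|\\ e^{-u}\|B_l\|\end{pmatrix}\le\frac{e^{-u}}{\sqrt{1-\beta_l^2}}\,M(u,\beta_l)\begin{pmatrix}\|A_{l-1}\|\\ e^{-u}\|B_{l-1}\|\end{pmatrix}.$$
Put $u=y\sqrt{2J/q}$. Iterating and using the concavity of the square root, we get
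$$\log\|F(\omega)\|\le J+\tfrac12\log2+\sum_{l=1}^q\Big(\sqrt{u^2+\beta_l^2}-u\Big)\le J+\tfrac12+\sqrt{2Jq}\,\Lambda(y).$$
By (12) and Parseval's identity, $\|S_n\|\le e^{4u(n-1)}\max_{|\omega|=e^{-2u}}\|F(\omega)\|^2$. Minimizing over $y$ with (13) yields
$$\tfrac12\log\|S_n\|\le J+\tfrac12+\sqrt{2Jq}\;\psi\Big(\frac{n-1}q\Big). \tag{14}$$
Since $|S_n|\le\|S_n\|^k$ and $\psi$ is nondecreasing, (9) gives the upper bound.

*Construction.* Fix $J_0\in(0,J)$ and $\gamma\in(0,1]$ with $e^{2J_0}+(k-1)\gamma^2<e^{2J}$. For large $q$ put
$$m=q-k+1,\qquad\beta=\sqrt{2J_0/m},\qquad h=m\beta=\sqrt{2J_0m}.$$
Every sequence in $(-1,1)$ is the partial autocorrelation sequence of a stationary Gaussian process (Ramsey (1974)). Let $V_t$ be the scalar AR($m$) process with unit innovation variance whose first $m$ partial autocorrelations all equal $-\beta$. Its variance is $(1-\beta^2)^{-m}\to e^{2J_0}$. Its autoregressive polynomial is $a(\omega)=\sum a_j\omega^j=\hat A_m(\omega)$, where $\hat A_0=\hat B_0=1$ and
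$$\hat A_l=\hat A_{l-1}+\beta\omega\hat B_{l-1},\qquad\hat B_l=\omega\hat B_{l-1}+\beta\hat A_{l-1}. \tag{15}$$
All coefficients $a_j$ are nonnegative.

Let $X_{t,2},\dots,X_{t,k}$ be independent standard Gaussian white noises, independent of $V$, and set
$$X_{t,1}=V_t-\gamma\sum_{i=2}^kX_{t-i+1,\,i}.$$
This is a stationary VAR($q$) process with $\Sigma=I$ and $|\Gamma|=(1-\beta^2)^{-m}+(k-1)\gamma^2$. Its predictability is below $J$ for large $q$. The first row of $F(\omega)$ is $a(\omega)(1,\gamma\omega,\dots,\gamma\omega^{k-1})$.

For a unit vector $v\in\mathbb R^k$, write
$$f_v(\omega)=v_1+\gamma\sum_{i=2}^kv_i\omega^{i-1},\qquad a(\omega)f_v(\omega)=\sum_jc_j\omega^j .$$
By (12), $v'S_nv\ge\sum_{j<n}c_j^2$. We show that this sum is large for every $v$.

*Growth of the coefficients.* Put $r(y)=e^{-2\beta y}$ for $y>0$. By (15),
$$a(r(y))=e^{-hy}\,(1,0)\,M(\beta y,\beta)^m\,(1,e^{-\beta y})' .$$
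The matrix $M(\beta y,\beta)$ is positive definite with positive entries, and its leading unit eigenvector has first coordinate at least $1/\sqrt2$. Hence $e^{hy}a(r(y))$ lies between $\lambda^m/2$ and $\sqrt2\lambda^m$, where $\lambda=1+\beta\sqrt{1+y^2}+O(\beta^2)$. As $m\beta^2=2J_0$, for each fixed $y$ we obtain
$$\log a(r(y))=h\Lambda(y)+O(1). \tag{16}$$

Fix $0<x_0<x_1<\frac12$. The function $-\Lambda'/2$ decreases from $\frac12$ to $0$. We can therefore fix distinct $y_1,\dots,y_k>0$ with $x_0<-\Lambda'(y_i)/2<x_1$. Put $r_i=r(y_i)$. In what follows, $\kappa$ denotes positive constants independent of $q$ and $v$.

The points $r_i$ are at least $\kappa\beta$ apart. The polynomial $f_v$ has degree less than $k$, and its coefficient vector has norm at least $\gamma$. By Lagrange interpolation, there is thus an index $i$ with $|f_v(r_i)|\ge\kappa\beta^{k-1}$.

The function $\Lambda(y)+2x_0y$ has a negative derivative at $y_i$. For a fixed $y$ slightly larger than $y_i$ and large $q$, (16) gives
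$$\sum_{j\le x_0m}a_jr_i^j\le a(r(y))\,e^{2hx_0(y-y_i)}\le a(r_i)e^{-\kappa h}.$$
Likewise $\Lambda(y)+2x_1y$ has a positive derivative at $y_i$. For a fixed $y$ slightly smaller than $y_i$,
$$\sum_{j\ge x_1m-k}a_jr_i^j\le a(r(y))\,e^{-2\beta(y_i-y)(x_1m-k)}\le a(r_i)e^{-\kappa h}.$$
Now $|c_j|\le a_j+\dots+a_{j-k+1}$ and $e^{-\kappa h}=o(\beta^{k-1})$. The two tails are therefore negligible in $a(r_i)f_v(r_i)=\sum c_jr_i^j$, and
$$\Big|\sum_{x_0m<j<x_1m}c_jr_i^j\Big|\ge\kappa\beta^{k-1}a(r_i).$$
By the Cauchy–Schwarz inequality, the left side is at most $\sqrt m\,r_i^{x_0m}(v'S_nv)^{1/2}$ for $n\ge x_1m$. With (16) and (13) we conclude, uniformly in $v$, that
$$\tfrac12\log v'S_nv\ge h\big(\Lambda(y_i)+2x_0y_i\big)-O(\log q)\ge h\psi(x_0)-O(\log q).$$
Given $x>0$, we let $x_0<x_1$ increase to $\min(x,\frac12)$ and obtain
$$\liminf_{q\to\infty}\frac{\frac12\log|S_{\lceil xq\rceil}|}{k\sqrt{2J_0q}}\ge\psi(x).$$

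*Summation.* In our example $|\Gamma_T|\ge1$ and $S_n\ge I$. Hence
$$\Delta_T\ge q\int_0^{T/q}\tfrac12\log|S_{\lceil xq\rceil}|\,dx,$$
with a nonnegative integrand. By passing to subsequences we may assume that $T/q$ converges in $[0,\infty]$.

- If the limit is finite and positive, Fatou's lemma gives the lower bound with $J_0$ in place of $J$.
- If the limit is infinite, the same bound follows from $S_n\ge S_{\lceil q/2\rceil}$ for $n\ge q/2$, since $\Psi(x)\sim x$ as $x\to\infty$.
- If the limit is zero, we use the example of order $\lfloor T/x\rfloor\le q$ for a fixed $x>0$. Its value is at least $(1-o(1))k\sqrt{2J_0}\,T^{3/2}x^{-3/2}\Psi(x)$. We then let $x\to0$ and use $\Psi(x)\sim\frac43x^{3/2}$.

Letting $J_0\uparrow J$ completes the proof. ∎

The polynomials (15) are the Geronimus polynomials and their reversals (see Simon (2005)). The order $\sqrt n$ in (14) is familiar from coefficient estimates in the Smirnov class (see Yanagihara (1974)).

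Dividing $J$ among $k$ independent assets would give only the factor $\sqrt k$ in Theorem 3. The example reaches the factor $k$ with only one predictable asset, because the next return of every asset affects the later returns of that asset.

**Corollary 3.** *Let $X_t$ be any stationary Gaussian process with $\mathcal F_t=\sigma(X_s:s\le t)$, $\Sigma>0$ and predictability at most $J$. Then*
$$\Delta_T\le\tfrac43k\sqrt{2J}\,T^{3/2}+kT\big(J+\tfrac12\big).$$
*For $k=1$ and every $J>0$ there is one such process for which $\Delta_T\ge\kappa T^{3/2}/\log T$ with some $\kappa>0$ and all large $T$.*

*Proof.* The matrix $S_n^{-1}$ is the limit of $D_l=\operatorname{Var}(X_1\mid X_{-l},\dots,X_0,X_2,\dots,X_n)$ as $l\to\infty$. Consider the VAR($l+n$) process with the same autocovariances as $X$ up to lag $l+n$. It has the same $D_l$ and predictability at most $J$, and its own matrix $S_n$ is at least $D_l^{-1}$. Hence (14) and $\psi(x)\le2\sqrt x$ give
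$$\tfrac12\log\|S_n\|\le J+\tfrac12+2\sqrt{2J(n-1)}$$
when $\Gamma=I$. The first claim follows from (9).

For the second, take the partial autocorrelations $-\beta_l$ with $\beta_l=c/(\sqrt l\log(l+1))$. Choose $c>0$ so small that $-\frac12\sum\log(1-\beta_l^2)\le J$, and normalize $\Sigma=1$. Define $\hat A_l$ by (15) with $\beta_l$ in place of $\beta$. Its coefficients $\hat A_{l,j}$ are nonnegative and nondecreasing in $l$.

Let $\sigma_l^2\downarrow1$ be the prediction variances of order $l$. Factorizing the joint density into conditional densities gives $D_l^{-1}=\sum_{j<n}\hat A_{l+1+j,\,j}^2/\sigma_{l+1+j}^2$. Letting $l\to\infty$, we get
$$S_n\ge\sum_{j<n}\hat A_{n-1,j}^2\ge\frac{\hat A_{n-1}(1)^2}n=\frac1n\prod_{l<n}(1+\beta_l)^2 .$$
Thus $\log S_n\ge\kappa\sqrt n/\log n$ for large $n$. Since $S_n\ge1$ and $|\Gamma_T|\ge1$, the claim follows from (6). ∎

Finally we give a condition under which the value is at most linear in $T$. Let $\xi_t=\Phi\tilde\varepsilon_t=E_tY_{t+1}-E_{t-1}Y_{t+1}$ be the news about the conditional mean. We assume that the largest canonical correlation between $\varepsilon_t$ and $\xi_t$ is at most $\rho$, that is,
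$$\operatorname{Var}(\varepsilon_t\mid\xi_t)\ge(1-\rho^2)\Sigma. \tag{17}$$
This condition is meant for predictive regressions such as that of Barberis (2000), in which the first $k$ columns of $\Phi$ vanish. There it holds whenever the canonical correlations between return shocks and predictor shocks are at most $\rho$. It cannot hold with $\rho<1$ if $\Phi$ is invertible.

**Theorem 4.** *Let a model (2) have predictability $J>0$ and satisfy (17) with $0\le\rho<1$. Then for all $T$,*
$$\Delta_T\le\frac{kT}2\log\Big(1+\frac{e^{2J/k}-1}{1-\rho^2}\Big). \tag{18}$$
*For all $k$, $J$ and $\rho$ there is such a model in which the difference of the two sides is bounded in $T$.*

*Proof.* Normalize $\Sigma=I$ and put $\delta=1-\rho^2$. By continuity of the bound we may assume $\rho>0$. Because of (17), we can write, in distribution, $\varepsilon_t=e_t+u_t$, where $e_t\sim\mathcal N(0,\delta I)$ is independent of $(u_t,\xi_t)$ and $\operatorname{Var}u_t=\rho^2I$. Then
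$$X_j-E_0X_j=e_j+u_j+\sum_{i=1}^{j-1}L\Phi^{i-1}\xi_{j-i}.$$
Projection on the vectors $e_1,\dots,e_n$ and $u_1/\rho,\dots,u_n/\rho$ gives
$$C_n\ge\delta I+N_nN_n',$$
where $N_n$ is block lower triangular Toeplitz with diagonal blocks $\rho I$. We have
$$(\delta I+N_nN_n')^{-1}=\delta^{-1}\big(I-N_n(\delta I+N_n'N_n)^{-1}N_n'\big),$$
and the first block row of $N_n$ is $(\rho I,0,\dots,0)$. Therefore
$$S_n\le\delta^{-1}(I-\rho^2Z_n),$$
where $Z_n$ is the upper left $k\times k$ block of $(\delta I+N_n'N_n)^{-1}$.

Deleting the first block row and column of $N_n'N_n$ leaves $N_{n-1}'N_{n-1}$. Hence
$$|Z_n|=\frac{|\delta I+N_{n-1}'N_{n-1}|}{|\delta I+N_n'N_n|}=\frac{|\delta I+N_{n-1}N_{n-1}'|}{|\delta I+N_nN_n'|}.$$
In the last quotient, the matrix in the numerator is the leading principal block of the matrix in the denominator. The remaining diagonal block is at most $\operatorname{Var}(X_n\mid\mathcal F_0)\le\Gamma$. Fischer's determinant inequality thus gives $|Z_n|\ge1/|\Gamma|=e^{-2J}$.

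By Minkowski's determinant inequality,
$$|I-\rho^2Z_n|^{1/k}\le1-\rho^2|Z_n|^{1/k}\le1-\rho^2e^{-2J/k}.$$
It follows that $|\Gamma||S_n|\le\big((e^{2J/k}-\rho^2)/\delta\big)^k$, and (9) proves (18).

For sharpness, take $k$ independent copies of (7), each with predictability $J/k$. They satisfy (17). In (8), $d_n$ converges geometrically to $1-\rho^2$, so the difference is bounded. ∎

## 3 Numerical Study

We evaluate the model (7) for one asset and $R^2=5\%$, so that $J=0.0256$. By Theorem 4, its long-run value per period is the largest possible for the given $R^2$ and $\rho$. The last column shows the $R^2$ that the model with $\rho=0$ needs in order to reach the same value.

| $\rho$ | $\varphi$ | $\lim\Delta_T/T$ | $\lim\Delta_T/(JT)$ | Equivalent $R^2$ |
|---|---|---|---|---|
| 0 | 0 | 0.026 | 1.0 | 5.0% |
| 0.70 | 0.950 | 0.049 | 1.9 | 9.4% |
| 0.90 | 0.969 | 0.122 | 4.8 | 21.7% |
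| 0.99 | 0.974 | 0.647 | 25.2 | 72.6% |

All four models have the same i.i.d. returns and the same one-period predictability. Their long-run values nevertheless differ by a factor of up to 25. For $\rho$ near one the limit is approached slowly, and (8) should be used at moderate horizons.

## 4 Summary

We have determined how far the gain from return predictability can be raised in the stationary Gaussian model of Bodnar et al. (2012) when the one-period predictability is fixed. The largest gain is of order $T^2$ for arbitrary predictors, of order $T^{3/2}$ for past returns, and of order $T$ under the correlation bound (17). The leading constants are exact for every number of assets. For serially independent returns, the predictor with the highest $R^2$ can be worse than a competitor by a factor asymptotic to $T/2$.

The results assume normal shocks, known parameters and unrestricted positions. The term of order $T$ in Theorem 2 has been identified only for one asset. For several assets we have bounded it from both sides, and its exact value remains open.
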